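# Burn-In-Free Regret Analysis for Linear and Kernel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Markov decision process (MDP), every Bellman backup is a regression in $d$ dimensions. Yet existing guarantees for online learning need at least $d^2$ episodes, even with two actions and constant accuracy. We show that a number of episodes linear in $d$ suffices. For finitely many actions and i.i.d. initial states, we give a polynomial-time algorithm with regret $\widetilde O(H^4\sqrt{dK})$ over $K$ episodes of length $H$. The bound holds for every $K$, with no burn-in term. Its dependence on $d$ and $K$ is optimal up to logarithms, and the number of actions enters only through logarithms. It follows from a general reduction of reinforcement learning to regression with pointwise error bars, in which exploration takes a number of rounds independent of the dimension. For kernel MDPs the reduction gives regret $\widetilde O(H^4\sqrt{\gamma_KK})$, where $\gamma_K$ is the information gain. This settles the order in $K$ in an open problem of Vakili (2024) for i.i.d. initial states. We also obtain the optimal exponent for Hölder-smooth MDPs.

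## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on function approximation, and the linear MDP is the standard model for studying it (Yang and Wang, 2019; Jin et al., 2020a). The learner knows a feature map $\phi$ with values in $\mathbb R^d$, and the unknown transitions and rewards satisfy
$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mathbf m_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle .$$
A Bellman backup is then a linear regression, which takes about $d$ samples. The learner, however, has to find informative samples by itself. This raises the following question.

*Does exploration need more samples than regression? In particular, can a linear MDP with finitely many actions be learned from a number of episodes that is linear in $d$?*

He et al. (2023) proved the regret bound $\widetilde O(d\sqrt{H^3K}+d^7H^8)$. Its leading term matches the lower bound of Zhou et al. (2021), but that lower bound uses $2^{d-1}$ actions. With few actions it says nothing. Still, every guarantee we know of that is polynomial in $H$ needs at least $d^2$ episodes to become nontrivial. For $10^4$ features, this means $10^8$ episodes.

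The additive *burn-in* term matters even more for kernels. There $d$ is replaced by the information gain $\gamma_K$, which grows polynomially in $K$, so a burn-in term need never become negligible. Vakili (2024) posed order-optimal regret for kernel MDPs as an open problem.

| Model | Earlier regret bound | Ours |
|---|---|---|
| Linear | $\sqrt{d^3H^4K}$ (Jin et al., 2020a) | $H^4\sqrt{dK}$ |
| Linear | $dH^2\sqrt K$, inefficient (Zanette et al., 2020) | $H^4\sqrt{dK}$ |
| Linear | $d\sqrt{H^3K}+d^7H^8$ (He et al., 2023) | $H^4\sqrt{dK}$ |
| Kernel | $H^2\sqrt{\gamma_K(\gamma_K+\log\mathcal N)K}$ (Yang et al., 2020) | $H^4\sqrt{\gamma_KK}$ |
| $\nu$-Hölder on $[0,1]^D$ | $\mathrm{poly}(H)K^{\frac{\nu+2D}{2\nu+2D}}$ (Maran et al., 2024) | $H^4K^{\frac{\nu+D}{2\nu+D}}$ |

*Table 1. Logarithmic factors are omitted, including those in the number of actions. $\mathcal N$ is a covering number of the optimistic value functions. Our bounds assume i.i.d. initial states, which most earlier bounds do not need.*

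We make three contributions.

1. We reduce RL to regression with pointwise error bars. If the error bars have average width $n^{-\alpha}$ on $n$ i.i.d. samples, the regret is $\widetilde O(H^4K^{1-\alpha})$. The main step is an exploration method that covers all policies in $\lceil H\log A\rceil$ rounds, where $A$ is the number of actions. With so few rounds, every regression can use fresh data.

2. For linear MDPs we obtain the optimal dependence on $d$ and $K$ for all $K$. For Matérn kernels and Hölder classes we obtain the exponents of the corresponding bandit lower bounds.

3. We show that $\widetilde O(dH^6/\varepsilon^2)$ episodes of exploration suffice to solve polynomially many downstream tasks to accuracy $\varepsilon$.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the reduction, Section 5 its applications, and Section 6 the remaining questions. All proofs are in the appendices.

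## 2 Related Work

The closest work is the regret analysis of linear MDPs begun by Jin et al. (2020a). Their algorithm reuses all past data, so it needs confidence bounds that hold uniformly over directions and over value functions. Zanette et al. (2020) reduced the dependence on the dimension from $d^{3/2}$ to $d$. Agarwal et al. (2023) and He et al. (2023) did so efficiently and with the optimal power of $H$, at the price of polynomial burn-in terms. The best sample complexity bounds are likewise quadratic in $d$ (Wagenmaker et al., 2022; Liu et al., 2023). Linear dependence is known with a simulator and anchor states (Yang and Wang, 2019). For tabular MDPs, burn-in was removed by Zhang et al. (2024), and the logarithmic factors for large $K$ by Zamir et al. (2026).

For bandits with finitely many actions, the rates $\sqrt{dK}$ and $\sqrt{\gamma_KK}$ are due to Auer (2002), Chu et al. (2011) and Valko et al. (2013). We use their idea of keeping the design independent of the noise. For kernel MDPs, the bound of Yang et al. (2020) can be vacuous for Matérn kernels. Vakili and Olkhovskaya (2023) reach the optimal exponent by partitioning the domain, under an additional assumption on how the eigenvalues scale with its size. We need no spectral assumption.

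Several of our tools have a long history. The update $\pi\propto\pi Q$ is the expectation-maximization update for RL (Dayan and Hinton, 1997). Its one-step analogue is the multiplicative algorithm for optimal design (Silvey et al., 1978), for which Cohen et al. (2019) obtained a logarithmic iteration count by telescoping the updates. Lemma 4.1 extends that argument to stochastic dynamics. Bonuses computed from the current policy's data appear in Luo et al. (2021) and Liu et al. (2023). We also use action elimination (Even-Dar et al., 2006) and sample splitting across steps (Xie et al., 2021).

## 3 Problem Formulation

We consider an episodic MDP with a measurable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, and horizon $H$. Let $\mathcal Z=\mathcal S\times\mathcal A$. Each episode starts from an independent draw $s_1\sim\mu$, where $\mu$ is unknown and may be a point mass. At step $h$, the pair $z=(s_h,a_h)$ produces a reward in $[0,1]$ with mean $r_h(z)$ and a state $s_{h+1}\sim P_h(\cdot\mid z)$. We write $P_hf(z)=\int f\,dP_h(\cdot\mid z)$ and $\mu(f)=\int f\,d\mu$. All functions and estimation rules are measurable.

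A policy $\pi=(\pi_h(\cdot\mid s))_{h,s}$ may be randomized. Let $J(\pi)$ be its expected total reward and $J^*=\max_\pi J(\pi)$. If $\pi^k$ is played in episode $k$, the regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(J^*-J(\pi^k)\big).$$

The learner knows $K$ and a class $\mathcal F$ of functions from $\mathcal Z$ to $[0,1]$ that contains the normalized backups.

**Assumption 3.1 (Closure).** For every $h$, we have $P_hf\in\mathcal F$ for all $f:\mathcal S\to[0,1]$, and $(r_h+P_hV)/H\in\mathcal F$ for all $V:\mathcal S\to[0,H-1]$.

We access $\mathcal F$ only through supervised regression.

**Definition 3.2 (Estimator with error bars).** Let $c\ge1$, $\alpha\in(0,1/2]$, $p\in(0,1/2)$ and $\rho(n)=cn^{-\alpha}$. A *$(c,\alpha,p)$-estimator* is a deterministic rule that maps a sample $(z_i,y_i)_{i\le n}$, $n\le K$, to an estimate $\hat g:\mathcal Z\to[0,1]$ and a width $w:\mathcal Z\to(0,1]$. The width depends only on the *design* $z_1,\dots,z_n$, and the following conditions hold.

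- **(E1)** Fix $g\in\mathcal F$, a design and a point $z$. If the labels $y_i\in[0,1]$ are independent with means $g(z_i)$, then $\Pr\{|\hat g(z)-g(z)|>w(z)\}\le p$.
- **(E2)** If the design is drawn i.i.d. from any distribution $\xi$, then $\Pr\{\int w\,d\xi>\rho(n)\}\le p$.

Condition (E1) concerns a single point and a single target. For linear classes, requiring it at all points simultaneously would inflate the width by $\sqrt d$.

Throughout, $\delta\in(0,1)$ is the failure probability and
$$T=\lceil H\log A\rceil,\qquad p=\frac{\delta}{3AHTK^2},\qquad \iota=\log\frac{AHK}{\delta}.$$
The notation $\widetilde O$ hides powers of $\iota$.

## 4 Regret Bounds

Using only (E1) creates two difficulties. Each change of policy calls for fresh data, so exploration must finish in few rounds. Also, the error bars fail at some states, and a learned policy might steer toward them. We treat these in turn and then give the algorithm.

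### 4.1 Exploration in Few Rounds

Suppose that each step and state has a nonempty set $\mathcal A_h(s)\subseteq\mathcal A$ of *active* actions. Let $\pi_{1,h}(\cdot\mid s)$ be uniform on $\mathcal A_h(s)$. Given functions $Q_{t,h}:\mathcal Z\to(0,1]$ for $t=1,\dots,T$, set $V_{t,H+1}=0$ and
$$V_{t,h}(s)=\sum_a\pi_{t,h}(a\mid s)Q_{t,h}(s,a),\qquad \pi_{t+1,h}(a\mid s)=\pi_{t,h}(a\mid s)\frac{Q_{t,h}(s,a)}{V_{t,h}(s)}.\tag{4.1}$$
We will take $Q_{t,h}$ to measure the uncertainty that $\pi_t$ meets from step $h$ on. The idea is that the geometric mean
$$G_h(s)=\Big(\prod_{t=1}^TV_{t,h}(s)\Big)^{1/T}\tag{4.2}$$
then bounds the uncertainty met by *every* active policy. The updates telescope at each state, and concavity of the geometric mean carries the resulting inequality through the transitions.

We have to allow for *exceptional* sets $E_h\subseteq\mathcal S$ on which our estimates are wrong. Let $u_h(s)$ be the largest probability of hitting them from state $s$ at step $h$. That is, $u_{H+1}=0$ and
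$$u_h(s)=\begin{cases}1,&s\in E_h,\\ \max_{a\in\mathcal A}P_hu_{h+1}(s,a),&s\notin E_h.\end{cases}\tag{4.3}$$

**Lemma 4.1 (Geometric mean).** Let $b_h:\mathcal Z\to[0,1]$. Assume that
$$Q_{t,h}(s,a)\ge\min\{1,\ b_h(s,a)+P_hV_{t,h+1}(s,a)\}$$
for all $t,h$, all $s\notin E_h$ and all $a\in\mathcal A_h(s)$. Then there are functions $\Phi_h$ with $\Phi_{H+1}=0$ and
$$\max\{G_h,u_h\}\le\Phi_h\le\min\{1,\ 2eG_h+u_h\}\tag{4.4}$$
such that, for all $h$, all $s$ and all $a\in\mathcal A_h(s)$,
$$\min\{1,\ b_h(s,a)+P_h\Phi_{h+1}(s,a)\}\le\Phi_h(s).\tag{4.5}$$

*Remark 4.2.* The hypothesis involves evaluating only $T$ policies, while (4.5) is a Bellman optimality inequality. The number $T$ depends neither on $\mathcal F$ nor on the target accuracy. By comparison, the rule of He et al. (2023) allows $O(dH\log K)$ changes of policy. Drawing fresh data after each of them would cost an extra factor of $d$.

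### 4.2 Exceptional States

The next lemma shows that sets which are small under certain fixed measures are hard to reach under any policy. We prove it by applying Lemma 4.1 to an ideal learner who knows the MDP. The measures appear only in the analysis.

**Lemma 4.3 (Reachability).** Suppose that Assumption 3.1 holds and that $\mathcal F$ has a $(c,\alpha,p)$-estimator. There are deterministic measures $\lambda_1,\dots,\lambda_H$ on $\mathcal S$, each of mass at most $TK$, with the following property. If $\lambda_h(E_h)\le1/2$ for all $h$, then
$$\mu(u_1)\le12H\rho(K).$$

### 4.3 The Reduction

The algorithm starts with $\mathcal A_h(s)=\mathcal A$ and runs in epochs until $K$ episodes have been played. Epoch $l$ uses $n=2^{l-1}$ and has three phases.

**Exploration.** Let $\pi_1$ be uniform on the active sets. For $t=1,\dots,T$, do the following.

1. Play $\pi_t$ for $2Hn$ episodes. Split them into $2H$ groups of size $n$, two for each step. From the two groups for step $h$, keep only the pair $(s_h,a_h)$, its reward and the next state. Call these samples $\mathcal D_{t,h}$ and $\mathcal D'_{t,h}$, and their widths $w_{t,h}$ and $w'_{t,h}$. The rewards and next states in $\mathcal D'_{t,h}$ are not read yet.
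2. For $h=H,\dots,1$, compute $\hat g_{t,h}$ from $\mathcal D_{t,h}$ with labels $V_{t,h+1}(s_{h+1})$. Set
$$Q_{t,h}=\min\{1,\ w'_{t,h}+w_{t,h}+\hat g_{t,h}\},$$
and define $V_{t,h}$ and $\pi_{t+1,h}$ by (4.1).

**Planning.** Let $b_h(z)=\min_tw'_{t,h}(z)$, and let $\tau_h(z)$ be the first minimizer. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$ and each $t$, compute $\hat g'_{t,h}$ from $\mathcal D'_{t,h}$ with labels $(\text{reward}+\hat V_{h+1}(s_{h+1}))/H$. Then set
$$\hat Q_h(z)=\min\{H-h+1,\ H\hat g'_{\tau_h(z),h}(z)\},\qquad \hat V_h(s)=\max_{a\in\mathcal A_h(s)}\hat Q_h(s,a).$$

**Elimination.** With $G_h$ from (4.2), the active sets for the next epoch are
$$\mathcal A_h^+(s)=\{a\in\mathcal A_h(s):\ \hat Q_h(s,a)\ge\hat V_h(s)-12HG_h(s)\}.$$

**Theorem 4.4 (Regret bound).** Suppose that Assumption 3.1 holds and that $\mathcal F$ has a $(c,\alpha,p)$-estimator. For every $K\ge1$, with probability at least $1-\delta$,
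$$\mathrm{Reg}(K)\le C\,c\,H^3K^{1-\alpha}\big((H^2\log A)^\alpha+\log(2K)\big),$$
where $C$ is a universal constant. The algorithm plays at most $T\log_2(2K)$ policies, on a schedule fixed in advance.

*Remark 4.5.* Policies and active sets are never tabulated. At a given step and state they are computed from the $O(T\log(2K))$ stored estimates and widths for that step, evaluated at the $A$ pairs containing that state. The algorithm is therefore efficient whenever the estimator is.

## 5 Applications

It remains to construct estimators. Let $\phi$ map $\mathcal Z$ into the unit ball of a separable Hilbert space. Define
$$\mathcal F_{\phi,B}=\{g:\mathcal Z\to[0,1]\ :\ g=\langle\theta,\phi(\cdot)\rangle,\ \|\theta\|\le B\},$$
$$\gamma_K=\sup_{z_1,\dots,z_K}\log\det\Big(I+B^2\big(\langle\phi(z_i),\phi(z_j)\rangle\big)_{i,j\le K}\Big).$$

**Proposition 5.1 (Ridge regression).** The class $\mathcal F_{\phi,B}$ has a $(c,1/2,p)$-estimator with $c=O(\sqrt{\iota(\gamma_K+\iota)})$.

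### 5.1 Linear Features

We use the standard normalization: $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mathbf m_h\|\le\sqrt d$ for all $f:\mathcal S\to[0,1]$. Then Assumption 3.1 holds for $\mathcal F_{\phi,\sqrt d}$, and $\gamma_K\le d\log(1+K)$. Theorem 4.4, Remark 4.5 and Proposition 5.1 give the following result.

**Corollary 5.2 (Linear MDPs).** For every $K\ge1$, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)=\widetilde O\big(H^4\sqrt{dK}\big).$$
The algorithm uses $\widetilde O(AH^2d^2K)$ arithmetic operations.

A standard construction, included for completeness, shows that the dependence on $d$ and $K$ cannot be improved in any range of $K$.

**Proposition 5.3 (Lower bound).** For all $d,A\ge2$ and $H,K\ge1$, every algorithm has expected regret at least $\frac1{32}\min\{K,\sqrt{\lfloor d/2\rfloor K}\}$ on some linear MDP.

*Remark 5.4.* Corollary 5.2 is nontrivial after $\widetilde O(dH^6)$ episodes, whereas the earlier bounds in Table 1 need at least $d^2$. We do not obtain the optimal power of $H$. When $d<H^5$ and $K$ is very large, the bound of He et al. (2023) is smaller than ours.

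### 5.2 Nonlinear Features

A *kernel MDP* is one that satisfies Assumption 3.1 for $\mathcal F_{\phi,B}$, where $\phi$ is the feature map of a kernel bounded by one. This holds, for example, if $\mathcal S$ has finite volume and the mean rewards and the transition densities $z\mapsto P_h(s'\mid z)$ have uniformly bounded norm in the reproducing kernel Hilbert space.

**Corollary 5.5 (Kernel MDPs).** In a kernel MDP, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)=\widetilde O\big(H^4\sqrt{(1+\gamma_K)K}\big).$$
For the Matérn kernel of smoothness $\nu$ on $\mathcal Z\subseteq[0,1]^D$, this is $\widetilde O(H^4K^{\frac{\nu+D}{2\nu+D}})$, with constants depending on the kernel and on $B$.

The reduction also applies outside Hilbert spaces.

**Proposition 5.6 (Hölder MDPs).** Let $\mathcal Z\subseteq[0,1]^D$ and $\nu>0$. Let $\mathcal F$ consist of the functions from $\mathcal Z$ to $[0,1]$ that extend to $[0,1]^D$ with Hölder norm of order $\nu$ at most $B$. Then $\mathcal F$ has an $(O(\iota),\frac{\nu}{2\nu+D},p)$-estimator. Hence, under Assumption 3.1, the regret is $\widetilde O(H^4K^{\frac{\nu+D}{2\nu+D}})$ with probability at least $1-\delta$. The constants depend on $\nu$, $D$ and $B$.

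*Remark 5.7.* The Matérn and Hölder bounds extend to actions ranging over a cube. In both cases the members of $\mathcal F$, including the optimal action-value functions divided by $H$, are uniformly Hölder continuous. Restricting the actions to a grid with $\log A=O(\log(2HK))$ therefore lowers $J^*$ by at most $1/K$.

*Remark 5.8.* The exponent $\frac{\nu+D}{2\nu+D}$ is already the minimax exponent for bandits, both for Matérn kernels (Scarlett et al., 2017) and for Hölder classes (Liu et al., 2021). The absence of burn-in is essential here. For any $\kappa>1$, an additive term $\gamma_K^\kappa$ would exceed $\sqrt{\gamma_KK}$ once $D/\nu$ is large enough.

### 5.3 Downstream Tasks

The exploration phase never reads a reward, so its data can serve many tasks. Consider $N$ reward functions with values in $[0,1]$, chosen independently of the data and revealed afterwards. They need not be linear. For each of them we run the planning phase with labels $\hat V_{h+1}(s_{h+1})/H$, add the known reward to $H\hat g'$ before truncating, and output the greedy policy.

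**Corollary 5.9 (Sample complexity).** In a linear MDP, let $\varepsilon\in(0,1]$. One exploration phase of $\widetilde O(dH^6/\varepsilon^2)$ episodes suffices for all $N$ policies to be $\varepsilon$-optimal with probability at least $1-\delta$. Here $\widetilde O$ also hides powers of $\log N$. The same bound holds for the unknown reward of the MDP itself.

*Remark 5.10.* A guarantee for all reward functions simultaneously needs order $d^2$ episodes, even in tabular MDPs with two actions (Jin et al., 2020b). Corollary 5.9 shows that polynomially many tasks are cheaper by a factor of $d$.

## 6 Conclusion

We showed that RL with finitely many actions attains the rate of regression with error bars, up to factors polynomial in $H$ and logarithmic in $A$. This gives sample complexity linear in the dimension for linear MDPs, and the optimal order in $K$ for Matérn and Hölder MDPs.

Two questions remain open. Our bounds scale as $H^4$, while the known lower bounds scale as $H^{3/2}$. Our analysis also relies on i.i.d. initial states and does not cover initial states chosen by an adversary.

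## Appendix A: Proof of Theorem 4.4

We first prove the two lemmas of Section 4.

**Proof of Lemma 4.1.** Let $\vartheta=A^{1/T}$, so that $1\le\vartheta^H\le e$. For $x\in\mathbb R_+^T$ write $\mathrm{GM}(x)=(\prod_tx_t)^{1/T}$. This function is concave and nondecreasing in each coordinate.

Fix $h$, $s\notin E_h$ and $a\in\mathcal A_h(s)$. Write $z=(s,a)$ and $b=b_h(z)$. Telescoping (4.1) gives
$$1\ge\pi_{T+1,h}(a\mid s)\ge\frac1A\prod_{t=1}^T\frac{Q_{t,h}(z)}{V_{t,h}(s)},$$
so $\mathrm{GM}((Q_{t,h}(z))_t)\le\vartheta G_h(s)$.

Let $X\in[0,1]^T$ be the random vector that equals $(1,\dots,1)$ with probability $b$, and otherwise equals $(V_{t,h+1}(s'))_t$ with $s'\sim P_h(\cdot\mid z)$. By the hypothesis,
$$\mathbb EX_t=b+(1-b)P_hV_{t,h+1}(z)\le\min\{1,\ b+P_hV_{t,h+1}(z)\}\le Q_{t,h}(z).$$
Jensen's inequality now gives
$$b+(1-b)P_hG_{h+1}(z)=\mathbb E\,\mathrm{GM}(X)\le\mathrm{GM}(\mathbb EX)\le\vartheta G_h(s).\tag{A.1}$$

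Define $\Phi_h=\min\{1,\ 2\vartheta^{H-h+1}G_h+u_h\}$. This satisfies (4.4) and $\Phi_{H+1}=0$. If $s\in E_h$, then $\Phi_h(s)=1$ and (4.5) is trivial. If $s\notin E_h$, we use $\Phi_{h+1}\le1$, and then (A.1) and (4.3), to obtain
$$\begin{aligned}b+P_h\Phi_{h+1}(z)&\le2b+(1-b)P_h\Phi_{h+1}(z)\\&\le2\vartheta^{H-h}\big(b+(1-b)P_hG_{h+1}(z)\big)+P_hu_{h+1}(z)\\&\le2\vartheta^{H-h+1}G_h(s)+u_h(s).\end{aligned}$$
Taking the minimum with $1$ proves (4.5). ∎

**Proof of Lemma 4.3.** We begin with a consequence of (E1). For any design $z_1,\dots,z_K$ with width $w$, and any $g\in\mathcal F$,
$$\sum_{i=1}^Kg(z_i)\le\frac12\quad\Longrightarrow\quad g\le2w\ \text{ on }\mathcal Z.\tag{A.2}$$
To see this, let $\hat g_0$ be the estimate obtained when all labels are zero, and fix $z$. Since $0=P_h0\in\mathcal F$, (E1) gives $\hat g_0(z)\le w(z)$. Independent Bernoulli labels with means $g(z_i)$ are all zero with probability at least $1/2>p$. Hence (E1) also forces $|\hat g_0(z)-g(z)|\le w(z)$, and (A.2) follows.

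Next we define a deterministic run of (4.1) with all actions active, marking its objects with a circle. Given $\pi^\circ_t$, (E2) provides for each $h$ a design $Z_{t,h}$ of $K$ points whose width satisfies
$$\mathbb E_{\pi_t^\circ}\,w^\circ_{t,h}(s_h,a_h)\le\rho(K).$$
For $h=H,\dots,1$, set $Q^\circ_{t,h}=\min\{1,\ 2w^\circ_{t,h}+P_hV^\circ_{t,h+1}\}$. Then $\mu(V^\circ_{t,1})\le2H\rho(K)$ for every $t$.

Apply Lemma 4.1 with $b_h^\circ=\min\{1,2\min_tw^\circ_{t,h}\}$ and with no exceptional states. Since a geometric mean is at most the arithmetic mean, the resulting functions satisfy $\mu(\Phi_1^\circ)\le4eH\rho(K)$.

Define $\lambda_1=K\mu$ and, counting design points with multiplicity,
$$\lambda_{h+1}=\sum_{t=1}^T\sum_{z\in Z_{t,h}}P_h(\cdot\mid z),\qquad h<H.$$
Suppose that $\lambda_h(E_h)\le1/2$ for all $h$, and put $E_{H+1}=\emptyset$. The function $P_h\mathbf 1_{E_{h+1}}$ belongs to $\mathcal F$, and its sum over each $Z_{t,h}$ is at most $1/2$. By (A.2), it is at most $b_h^\circ$ everywhere.

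We claim that $u_h\le\mathbf 1_{E_h}+\Phi^\circ_h$. This is clear for $h=H+1$ and for $s\in E_h$. For $s\notin E_h$, backward induction and (4.5) give
$$u_h(s)\le\max_a\min\{1,\ b_h^\circ(s,a)+P_h\Phi^\circ_{h+1}(s,a)\}\le\Phi_h^\circ(s).$$
Since $\rho(K)\ge1/K$, we conclude that $\mu(u_1)\le\frac1{2K}+4eH\rho(K)\le12H\rho(K)$. ∎

We now turn to the actual algorithm. The *target* of $\hat g_{t,h}$ is $P_hV_{t,h+1}$, and that of $\hat g'_{t,h}$ is $(r_h+P_h\hat V_{h+1})/H$. Both belong to $\mathcal F$.

Let $E_h$ be the random set of states $s$ for which some estimate at step $h$, in some completed epoch, misses its target by more than its width at some pair $(s,a)$. From now on, $u_h$ refers to these sets.

**Lemma A.1 (Good event).** With probability at least $1-\delta$, both of the following hold.

(a) $\mu(u_1)\le12H\rho(K)$.

(b) In every completed epoch and for all $t,h$, the widths $w_{t,h}(s_h,a_h)$ and $w'_{t,h}(s_h,a_h)$ each have mean at most $\rho(n)$ under $\pi_t$.

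**Proof.** We first check that (E1) applies conditionally to every regression.

Consider $\hat g_{t,h}$. Given the history before round $t$, the function $V_{t,h+1}$ depends only on the groups of that round assigned to later steps. These groups are independent of $\mathcal D_{t,h}$. Condition on them and on the design of $\mathcal D_{t,h}$. The target is then fixed, and the labels are independent with the correct means.

Consider $\hat g'_{t,h}$. Exploration reads only the design of $\mathcal D'_{t,h}$, and the rest of those episodes is discarded. The rewards and next states in $\mathcal D'_{t,h}$ thus influence no other retained data in the epoch. We may therefore regard them as drawn when planning reaches step $h$. At that moment $\hat V_{h+1}$ is already determined, so again the target is fixed and the labels are independent with the correct means.

Each regression has its own group of episodes, so there are at most $K$ regressions. Hence $\Pr\{s\in E_h\}\le AKp$ for each fixed $s$. The measures of Lemma 4.3 are deterministic, so Fubini's theorem gives $\mathbb E\lambda_h(E_h)\le ATK^2p$. By Markov's inequality and Lemma 4.3, (a) fails with probability at most $2AHTK^2p$.

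Given the past, each design is i.i.d. from the law of $(s_h,a_h)$ under $\pi_t$. By (E2), (b) fails with probability at most $Kp$. The two failure probabilities sum to at most $\delta$. ∎

The rest of the argument is deterministic.

**Lemma A.2 (One epoch).** Assume the event of Lemma A.1 and consider a completed epoch with parameter $n$. Let $J_{\mathcal A}$ and $J_{\mathcal A^+}$ be the best values of policies supported on the sets $\mathcal A_h(s)$ and $\mathcal A_h^+(s)$, respectively.

(a) Every policy $\pi$ supported on the sets $\mathcal A_h^+(s)$ satisfies $J(\pi)\ge J_{\mathcal A}-1316H^3\rho(n)$.

(b) $J_{\mathcal A^+}\ge J_{\mathcal A}-288H^3\rho(K)$.

**Proof.** *Step 1: uncertainty.* At every state outside $E_h$,
$$\min\{1,\ b_h+P_hV_{t,h+1}\}\le Q_{t,h}\le w'_{t,h}+2w_{t,h}+P_hV_{t,h+1}.$$
The left inequality lets us apply Lemma 4.1, which provides functions $\Phi_h$. We use the right inequality outside $E_h$, and $V_{t,h}\le1=u_h$ on $E_h$. Backward induction gives
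$$V_{t,h}(s)\le\mathbb E_{\pi_t}\Big[\sum_{j\ge h}(w'_{t,j}+2w_{t,j})(s_j,a_j)\,\Big|\,s_h=s\Big]+u_h(s).$$
By Lemma A.1 and $\rho(K)\le\rho(n)$, we get $\mu(V_{t,1})\le15H\rho(n)$ for every $t$. The same bound then holds for $\mu(G_1)$, and (4.4) gives $\mu(\Phi_1)\le94H\rho(n)$.

By (4.5), $P_h\Phi_{h+1}(s,a)\le\Phi_h(s)$ for every active action. By (4.3), $P_hu_{h+1}(s,a)\le u_h(s)$ for every action. Therefore every active policy $\pi$ satisfies, for all $h$,
$$\mathbb E_\pi\Phi_h(s_h)\le94H\rho(n),\qquad\mathbb E_\pi u_h(s_h)\le12H\rho(K).\tag{A.3}$$

*Step 2: planning error.* Let $Q_h^{\mathcal A}$ and $V_h^{\mathcal A}$ be the optimal value functions of the MDP restricted to the active sets. We claim that
$$\max_{a\in\mathcal A_h(s)}|\hat Q_h(s,a)-Q^{\mathcal A}_h(s,a)|\le H\Phi_h(s).\tag{A.4}$$
The left side is always at most $H$, which settles the case $s\in E_h$. Let $s\notin E_h$. The maximum over actions is $1$-Lipschitz in the $\ell_\infty$-norm, so the claim at step $h+1$ implies $|\hat V_{h+1}-V^{\mathcal A}_{h+1}|\le H\Phi_{h+1}$. For $h=H$ both sides of this inequality are zero.

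Truncation at $H-h+1$ does not increase the error, since $r_h+P_h\hat V_{h+1}\le H-h+1$. Thus, at the state $s$,
$$|\hat Q_h-Q_h^{\mathcal A}|\le H\min\{1,\ b_h+P_h\Phi_{h+1}\},$$
and (4.5) proves (A.4).

*Step 3: surviving policies.* Let $\Delta_h(s,a)=V_h^{\mathcal A}(s)-Q_h^{\mathcal A}(s,a)$. For every active policy, telescoping gives
$$J_{\mathcal A}-J(\pi)=\sum_{h=1}^H\mathbb E_\pi\Delta_h(s_h,a_h).\tag{A.5}$$
If $a\in\mathcal A_h^+(s)$, then (A.4) and $G_h\le\Phi_h$ give
$$\Delta_h(s,a)\le2H\Phi_h(s)+12HG_h(s)\le14H\Phi_h(s).$$
Part (a) follows from (A.3) and (A.5).

*Step 4: loss from elimination.* Let $a^*$ be an optimal active action at step $h$ and state $s$. Consider the policy that plays $a^*$ if it survives, and otherwise plays an active maximizer of $\hat Q_h(s,\cdot)$. Such a maximizer always survives, and its gap is at most $2H\Phi_h(s)$.

If $a^*$ is eliminated, then (A.4) and (4.4) give
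$$12HG_h(s)<\hat V_h(s)-\hat Q_h(s,a^*)\le2H\Phi_h(s)\le4eHG_h(s)+2Hu_h(s).$$
Since $12-4e>1$, we get $G_h(s)\le2u_h(s)$, and hence $\Phi_h(s)\le12u_h(s)$. So our policy always has $\Delta_h\le24Hu_h$. Part (b) follows from (A.3) and (A.5). ∎

**Proof of Theorem 4.4.** Assume the event of Lemma A.1. Let $M=2HT\le6H^2\log A$ and $n_l=2^{l-1}$, so that a full epoch $l$ has $Mn_l$ episodes. Let $L$ be the last epoch that is started. Then $L\le\log_2(2K)$, which bounds the number of policies. Also $n_l\le K/M$ for $l<L$.

The first epoch has regret at most $H\min\{M,K\}\le HM^\alpha K^{1-\alpha}$. For $1\le l<L$, apply Lemma A.2(b) to epochs $1,\dots,l-1$ and Lemma A.2(a) to epoch $l$. Every policy played in epoch $l+1$ then satisfies
$$J^*-J(\pi)\le1316H^3\rho(n_l)+288LH^3\rho(K).$$
That epoch has at most $2Mn_l$ episodes. Since $\alpha\le1/2$,
$$\sum_{l<L}2Mn_l\rho(n_l)=2cM\sum_{l<L}n_l^{1-\alpha}\le8cM^\alpha K^{1-\alpha}.$$
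The terms involving $\rho(K)$ contribute at most $288cLH^3K^{1-\alpha}$ in total. Adding the three contributions proves the theorem. ∎

## Appendix B: Proofs for the Applications

We first collect standard facts about ridge regression. For a design $z_1,\dots,z_n$ with $n\le K$, define
$$\Lambda=B^{-2}I+\sum_{i=1}^n\phi(z_i)\otimes\phi(z_i),$$
$$\sigma(z)^2=\langle\phi(z),\Lambda^{-1}\phi(z)\rangle,\qquad\ell_i(z)=\langle\phi(z),\Lambda^{-1}\phi(z_i)\rangle.$$
Let $\bar\sigma=\min\{1,\sigma\}$ and $\beta=1+\sqrt{\log(2/p)/2}$.

**Lemma B.1.** (a) We have $\sum_i\ell_i(z)^2\le\sigma(z)^2$. If $\|\theta\|\le B$, then
$$\Big|\langle\theta,\phi(z)\rangle-\sum_i\ell_i(z)\langle\theta,\phi(z_i)\rangle\Big|\le\sigma(z).$$

(b) Let the design be i.i.d. from $\xi$, and let $p'\in(0,1)$. With probability at least $1-p'$,
$$\int\bar\sigma^2\,d\xi\le\frac{4\gamma_K+2\log(1/p')}{n}.$$

**Proof.** The first claim of (a) follows from $\sum_i\phi(z_i)\otimes\phi(z_i)\preceq\Lambda$. The difference in the second claim equals $B^{-2}\langle\phi(z),\Lambda^{-1}\theta\rangle$. By Cauchy–Schwarz and $\Lambda^{-1}\preceq B^2I$, its absolute value is at most $\sigma(z)$.

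For (b), we use the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let $\sigma_i$ be computed from the first $i$ points. Put $X_i=\bar\sigma_{i-1}(z_i)^2$ and $m_i=\int\bar\sigma_{i-1}^2\,d\xi$. By the matrix determinant lemma,
$$\sum_iX_i\le2\sum_i\log\big(1+\sigma_{i-1}(z_i)^2\big)\le2\gamma_K.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-X_i}\mid z_1,\dots,z_{i-1}]\le e^{-m_i/2}$. Thus $\mathbb E\exp(\sum_i(m_i/2-X_i))\le1$. By Markov's inequality, $\sum_im_i\le4\gamma_K+2\log(1/p')$ with probability at least $1-p'$. Finally, $\sigma\le\sigma_{i-1}$ for every $i$. ∎

**Proof of Proposition 5.1.** Let $\hat g(z)$ be $\sum_i\ell_i(z)y_i$ clipped to $[0,1]$, and let $w=\min\{1,\beta\sigma+1/n\}$. By Lemma B.1(a), the bias is at most $\sigma(z)$. By Hoeffding's inequality, the noise exceeds $(\beta-1)\sigma(z)$ in absolute value with probability at most $p$. This proves (E1).

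Since $w\le\beta\bar\sigma+1/n$, Lemma B.1(b) and Cauchy–Schwarz give (E2) with
$$c=1+\beta\sqrt{4\gamma_K+2\log(1/p)}.$$
It remains to note that $\log(1/p)=O(\iota)$. ∎

**Proof of Proposition 5.3.** Take $m=\lfloor d/2\rfloor$ states. The initial state and all transitions are uniform, and rewards vanish after the first step. For $a\in\{1,2\}$, the features $\phi(s,a)$ are distinct basis vectors. Any further actions are copies of action $1$.

Let $\Delta=\frac18\min\{1,\sqrt{m/K}\}$ and $\omega\in\{\pm1\}^m$. At state $s$, action $1$ has a Bernoulli reward of mean $1/2$, and action $2$ has one of mean $1/2+\Delta\omega_s$. This is a linear MDP with the required normalization.

Flipping $\omega_s$ changes the law of the history by a Kullback–Leibler divergence of at most $18\Delta^2K/m\le18/64$. By Pinsker's inequality, the total variation distance is at most $3/8$. So for uniformly random $\omega$, each played policy puts expected mass at least $1/4$ on suboptimal actions at $s$. The average regret is therefore at least $K\Delta/4$. ∎

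**Proof of Corollary 5.5.** The first bound follows from Theorem 4.4 and Proposition 5.1. For the second we need the rate $\gamma_K=\widetilde O(K^{D/(2\nu+D)})$ of Vakili et al. (2021), which can be checked without assumptions on eigenfunctions.

By the power function estimate of Wu and Schaback (1993), every Matérn feature vector lies within distance $O(m^{-\nu/D})$ of the span of the features of a uniform grid of $m$ points. Projecting onto this span writes any $K\times K$ Gram matrix as a sum of two positive semidefinite matrices. One has rank at most $m$ and trace at most $K$. The other has trace $O(Km^{-2\nu/D})$.

For positive semidefinite $X,Y$, we have $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Hence
$$\gamma_K\le m\log(1+B^2K)+O(B^2Km^{-2\nu/D}).$$
Take $m$ of order $K^{D/(2\nu+D)}$. ∎

**Proof of Proposition 5.6.** Partition $[0,1]^D$ into $m=k^D$ cubes of side $1/k$, where $k=\lceil n^{1/(2\nu+D)}\rceil$. On cube $j$, let $\phi^{(j)}$ list the $q$ monomials of degree less than $\nu$ in coordinates rescaled to $[0,1]^D$, divided by $\sqrt q$. Set $\phi^{(j)}=0$ elsewhere.

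By Taylor's theorem there is $C_0=C_0(\nu,D,B)$ such that, on cube $j$, each $g\in\mathcal F$ is within $\zeta=C_0k^{-\nu}$ of some $\langle\theta,\phi^{(j)}\rangle$ with $\|\theta\|\le C_0$.

On cube $j$, use the clipped ridge estimate for $\phi^{(j)}$ with norm bound $C_0$. Let $\sigma^{(j)}$ be the corresponding function $\sigma$, and let $n_j$ be the number of design points in the cube. At most $n_j$ of the coefficients $\ell_i(z)$ are nonzero, so $\sum_i|\ell_i(z)|\le\sqrt{n_j}\,\sigma^{(j)}(z)$. As in Proposition 5.1, (E1) holds with
$$w=\min\{1,\ \zeta+(\beta+\zeta\sqrt{n_j})\sigma^{(j)}\}\quad\text{on cube }j.$$

Apply Lemma B.1(b) to each cube with $p'=p/m$. With probability at least $1-p$, we have $\int(\bar\sigma^{(j)})^2d\xi\le\kappa/n$ for all $j$, where
$$\kappa=4q\log(1+C_0^2K)+2\log(m/p)=O(\iota).$$
The functions $\sigma^{(j)}$ have disjoint supports, and $\sum_jn_j=n$. By Cauchy–Schwarz,
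$$\int w\,d\xi\le\zeta+\beta\sqrt{m\kappa/n}+\zeta\sqrt\kappa=O\big(\iota\,n^{-\nu/(2\nu+D)}\big).$$
This proves (E2). The regret bound follows from Theorem 4.4. ∎

**Proof of Corollary 5.9.** Run one exploration phase with all actions active and parameter $n$. Set $K=2HTn$ and replace $p$ by $p/N$. Include the planning regressions of all tasks in the definition of $E_h$. The tasks are independent of the data, so (E1) applies to each regression as before. There are at most $NK$ regressions, so Lemma A.1 still holds.

Steps 1 and 2 of Lemma A.2 apply to every task. They give $\mu(\Phi_1)\le94H\rho(n)$ and $|\hat V_1-V_1^*|\le H\Phi_1$, where $V^*$ is the optimal value function of the task. Running the induction of Step 2 along the greedy policy $\hat\pi$ also gives $|\hat V_1-V_1^{\hat\pi}|\le H\Phi_1$. Therefore
$$J^*-J(\hat\pi)\le188H^2\rho(n).$$
Since $\rho(n)=\widetilde O(\sqrt{d/n})$, it suffices to take $n=\widetilde O(dH^4/\varepsilon^2)$, which gives $K=\widetilde O(dH^6/\varepsilon^2)$. For the unknown reward, use the original planning phase and the same argument. ∎

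## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- A. Agarwal, Y. Jin and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- M. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.
- P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- J. He, H. Zhao, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.
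- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020a.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020b.
- Q. Liu, G. Weisz, A. György, C. Jin and C. Szepesvári. Optimistic natural policy gradient: a simple efficient policy optimization framework for online RL. *NeurIPS*, 2023.
- Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021.
- H. Luo, C.-Y. Wei and C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. *NeurIPS*, 2021.
- D. Maran, A. M. Metelli, M. Papini and M. Restelli. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
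- S. Silvey, D. Titterington and B. Torsney. An algorithm for optimal designs on a finite design space. *Communications in Statistics*, 1978.
- S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- S. Vakili and J. Olkhovskaya. Kernelized reinforcement learning with order optimal regret bounds. *NeurIPS*, 2023.
- M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
- Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. *IMA Journal of Numerical Analysis*, 1993.
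- T. Xie, N. Jiang, H. Wang, C. Xiong and Y. Bai. Policy finetuning: bridging sample-efficient offline and online reinforcement learning. *NeurIPS*, 2021.
- L. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. *ICML*, 2019.
- Z. Yang, C. Jin, Z. Wang, M. Wang and M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*, 2020.
- G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
- Z. Zhang, Y. Chen, J. Lee and S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.
- D. Zhou, Q. Gu and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.
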